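# A Sharp Error Bound for Testing Probabilistic Fairness across Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness audits often compare many demographic groups at once. The Wasserstein projection test of Taskesen, Blanchet, Kuhn and Nguyen is calibrated by a chi-square limit that was derived for two groups and carries no error bound. We prove a finite-sample version for $K$ groups and $N$ samples. For $K\ge14$, the null law of the statistic is within Kolmogorov distance $CK^{3/2}/N$ of an explicit weighted chi-square law. For fewer groups the distance is at most $CN^{-1/2}$. A logistic classifier attains the first order for all $14\le K\le N$, after truncation at one, and the second for $K=2$. The approximation is therefore uniformly valid exactly when $K=o(N^{2/3})$. The upper bounds are free of the feature dimension, allow discrete features, and do not require absolute trust in the labels or sensitive attributes. They also control the size of the test with an estimated critical value.

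## 1. Introduction

Automated classifiers screen loan applications, rank job candidates and inform bail decisions, and there is broad agreement that they should be audited for discrimination. An audit works from a finite sample, so it must separate real disparities from noise. This is hardest when many groups are compared. A classifier may treat the sexes alike, and all ethnic groups alike, while still harming one of their intersections [8]. Crossing a few sensitive attributes quickly produces hundreds of groups, each with a modest number of samples.

Taskesen, Blanchet, Kuhn and Nguyen [1] proposed to audit a classifier through the Wasserstein distance between the data and the nearest distribution under which the classifier is fair. Their main theorem treats a logistic classifier and two groups. It states that, under the null hypothesis, $N$ times the squared distance converges in law to a multiple of $\chi^2_1$. It does not say how accurate this approximation is, or how many groups a sample of given size can support. We address both questions.

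**Contributions.**

1. We replace the limit theorem by a finite-sample bound that is uniform over distributions and explicit in the number of groups. It covers logistic classifiers under any norm, as well as other smooth classifiers. It needs no density or Cramér condition, and it allows labels and attributes to be changed at a finite cost.
2. We prove matching lower bounds for $K=2$ and for every $14\le K\le N$. They identify $N^{2/3}$ as the critical number of groups.
3. We prove the same upper bounds for the size error of the plug-in test, and extend them to probabilistic equalized odds.

Section 2 states the testing problem and reviews earlier work. Section 3 introduces the statistic and our assumptions. Sections 4 and 5 treat the two fairness criteria, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Testing Framework and Literature Review

Let $X\in\mathbb R^d$ be the features, $A\in[K]=\{1,\dots,K\}$ the sensitive attribute and $Y\in\{0,1\}$ the label, where $K\ge2$. A probabilistic classifier is a Borel function $h:\mathbb R^d\to[0,1]$.

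**Definition 2.1 (Probabilistic fairness [9]).** The classifier $h$ satisfies *probabilistic equal opportunity* relative to $\mathbb Q$ if $\mathbb E_{\mathbb Q}[h(X)\mid A=a,Y=1]$ is the same for all $a$ with $\mathbb Q(A=a,Y=1)>0$. It satisfies *probabilistic equalized odds* if the corresponding condition also holds for $Y=0$.

Let $\mathcal F^{\rm opp}$ and $\mathcal F^{\rm odd}$ be the sets of such distributions. Given i.i.d. samples $(\hat x_i,\hat a_i,\hat y_i)_{i=1}^N$ from $\mathbb P$, we test
$$\mathcal H_0^{\rm opp}:\mathbb P\in\mathcal F^{\rm opp}\qquad\text{or}\qquad\mathcal H_0^{\rm odd}:\mathbb P\in\mathcal F^{\rm odd}.$$

**Literature on Wasserstein projections.** The first-order theory is due to Blanchet, Kang and Murthy [2]. Si et al. [3] extended the test of [1] to thresholded classifiers, composite hypotheses and any fixed number of groups. Utility constraints are treated in [5]. Other approaches to auditing several groups include [6, 7].

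The closest quantitative result is that of Lin, Blanchet, Glynn and Nguyen [4]. They fix the number of moment constraints and the distribution, and assume a density and Cramér's condition. They obtain an error of order $N^{-1}$, up to logarithms, for the distribution function away from zero and for the size of the plug-in test. They also give Bartlett corrections for a single constraint. For $K\ge14$, our bound has no logarithms, needs neither regularity condition, and has the optimal dependence on $K$. We know of no earlier limit theorem for this statistic with a growing number of groups.

**Literature on chi-square approximation.** For exact quadratic forms, the rate $N^{-1}$ without Cramér's condition is due to Bentkus and Götze [10] and to Götze and Zaitsev [11]. Those theorems do not apply here, because the projection statistic has a cubic term of order $N^{-1/2}$. Puchkin and Ulyanov [12] describe the same obstacle for divergence statistics and bypass it by external randomization. The exponent $2/3$ is known from parametric likelihood ratio tests [13, 14].

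Our proof borrows the differencing method of Weyl and van der Corput, in the probabilistic form introduced by Götze [15]. It also uses the familiar fact that symmetry cancels the leading error in chi-square approximations; see, for example, [16].

## 3. Wasserstein Projection Framework for Many Groups

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and $\kappa\in(0,\infty]$. Let $\mathbb W$ be the type-2 Wasserstein distance for the ground metric
$$\|x-x'\|+\kappa\,\mathbf 1\{(a,y)\ne(a',y')\},$$
where $\infty\cdot0=0$. The choice $\kappa=\infty$ is the absolute trust in attributes and labels assumed in [1, 3]. With $\hat{\mathbb P}^N$ the empirical distribution, the statistics are
$$T^{\rm opp}=N\inf_{\mathbb Q\in\mathcal F^{\rm opp}}\mathbb W(\hat{\mathbb P}^N,\mathbb Q)^2,\qquad T^{\rm odd}=N\inf_{\mathbb Q\in\mathcal F^{\rm odd}}\mathbb W(\hat{\mathbb P}^N,\mathbb Q)^2 .$$
The geometry enters through the function
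$$\psi_x(r)=\inf_{x'}\big\{\|x'-x\|^2+2r(h(x')-h(x))\big\},$$
which is nonpositive and concave in $r$.

**Assumption 3.1 (Regularity).** For a constant $M\ge1$, we have $\kappa\ge1/M$ and the following.

(i) There are Borel functions $g,\tilde g$, bounded in absolute value by $M$, such that
$$|\psi_x(r)+g(x)r^2-\tilde g(x)r^3|\le Mr^4\qquad\text{for all }x\text{ and }|r|\le1/M.$$

(ii) For every $a\in[K]$,
$$\begin{aligned}p_a&:=\mathbb P(A=a,Y=1)\ge 1/(MK),\\ \sigma_a^2&:=\operatorname{Var}(h(X)\mid A=a,Y=1)\ge 1/M,\\ v_a&:=\mathbb E[g(X)\mid A=a,Y=1]\ge 1/M.\end{aligned}$$

**Lemma 3.2 (Admissible classifiers).** Part (i) holds with $g=\|\nabla h\|_*^2$, and with $M$ depending only on $M_0$, in each of these cases:

- (a) The norm is arbitrary, $h(x)=1/(1+e^{-\beta^\top x})$ and $0<\|\beta\|_*\le M_0$.
- (b) The norm is Euclidean, $h\in C^3$, and its first three derivatives have operator norm at most $M_0$.

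Thus every instance of the setting of [1] satisfies Assumption 3.1 for some $M$, provided that $\sigma_a>0$ in both groups.

**Notations.** The dual norm is $\|\cdot\|_*$. We put $\mathcal I_a=\{i:\hat a_i=a,\hat y_i=1\}$ and $N_a=|\mathcal I_a|$. The Kolmogorov distance between the laws of two random variables is $\mathsf d(\cdot,\cdot)$. For auxiliary vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms.

## 4. Testing for Probabilistic Equal Opportunity

### 4.1. Wasserstein Projection

When $\kappa<\infty$, transport can alter the group proportions, and the projection problem is not convex. The next result encloses its value between two concave programs. For $K=2$ and $\kappa=\infty$, it reduces to the dual reformulation in [1].

**Proposition 4.1 (Dual bounds).** Suppose that $h$ is nonconstant and all $N_a\ge1$. Let
$$\mathcal D(r)=\sum_a\sum_{i\in\mathcal I_a}\big[2r_ah(\hat x_i)+\psi_{\hat x_i}(r_a)\big],\qquad\mathcal R=\Big\{r\in\mathbb R^K:\sum_aN_ar_a=0\Big\}.$$
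Then
$$\sup_{r\in\mathcal R,\ |r|_\infty\le\kappa^2/4}\mathcal D(r)\ \le\ T^{\rm opp}\ \le\ \sup_{r\in\mathcal R}\mathcal D(r).$$

### 4.2. Limiting Distribution

For independent standard normal variables $Z_a$, define
$$L^{\rm opp}=\min_{s\in\mathbb R}\sum_{a=1}^K\frac{(\sigma_aZ_a-s\sqrt{p_a})^2}{v_a}.\tag{1}$$

**Theorem 4.2 (Error bound – Probabilistic equal opportunity).** Suppose that Assumption 3.1 and $\mathcal H_0^{\rm opp}$ hold. There is a constant $C$, depending only on $M$, such that for every $N$,
$$\mathsf d(T^{\rm opp},L^{\rm opp})\le\begin{cases}CK^{3/2}/N&\text{if }K\ge14,\\ CN^{-1/2}&\text{if }2\le K\le13.\end{cases}\tag{2}$$

For $K=2$ we have $L^{\rm opp}\sim\theta\chi_1^2$ with
$$\theta=\frac{\sigma_1^2/p_1+\sigma_2^2/p_2}{v_1/p_1+v_2/p_2},$$
which is the limit found in [1].

The main difficulty is that discrete data can make the characteristic function of a statistic large at high frequencies. We control those frequencies using the cubic term of $T^{\rm opp}$. The random group sizes force this term to be nondegenerate for every admissible distribution, so it supplies the smoothing that would otherwise require a density.

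**Construction of the hypothesis test.** In (1), replace $p_a$ by $N_a/N$, $\sigma_a^2$ by the empirical variance of $h$ over $\mathcal I_a$, and $v_a$ by the empirical mean of $g$ over $\mathcal I_a$. Let $\hat\eta^{\rm opp}_{1-\alpha}$ be the $(1-\alpha)$-quantile of the resulting law, or $+\infty$ if that law is undefined. Reject $\mathcal H_0^{\rm opp}$ when $T^{\rm opp}>\hat\eta^{\rm opp}_{1-\alpha}$.

**Theorem 4.3 (Size of the plug-in test).** Under the assumptions of Theorem 4.2, for $\alpha\in(0,1)$, the quantity
$$\big|\Pr(T^{\rm opp}>\hat\eta^{\rm opp}_{1-\alpha})-\alpha\big|$$
obeys the bound (2), with $C$ depending only on $M$ and $\alpha$.

### 4.3. Least Favorable Distributions

Let $d=1$, $\kappa\ge1$ and $h(x)=1/(1+e^{-2x})$. Let $A$, $Y$ and $X\in\{-x_0,x_0\}$ be independent and uniform. Choose $x_0>0$ so that $t_0=\tanh x_0$ satisfies
$$\lambda:=t_0/(1-t_0^2)=1/10.$$
This classifier is fair, Assumption 3.1 holds with an absolute constant $M$, and $L^{\rm opp}\sim\lambda^2\chi^2_{K-1}$.

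**Theorem 4.4 (Matching lower bounds).** In this example there is an absolute constant $c>0$ such that
$$\mathsf d(T^{\rm opp},L^{\rm opp})\ge\begin{cases}c\min\{1,K^{3/2}/N\}&\text{if }14\le K\le N,\\ cN^{-1/2}&\text{if }K=2.\end{cases}$$
The distance tends to one if $K\le N$ and $K^{3/2}/N\to\infty$.

Consequently, for large fixed $M$ and $2\le K\le N$, the worst-case error tends to zero as $N\to\infty$ if and only if $K=o(N^{2/3})$.

## 5. Testing for Probabilistic Equalized Odds

Let $L^{\rm odd}$ be the sum of two independent variables of the form (1), one for each label. Define $\hat\eta^{\rm odd}_{1-\alpha}$ by the same plug-in rule.

**Theorem 5.1 (Error bound – Probabilistic equalized odds).** Suppose that $\mathcal H_0^{\rm odd}$ and Assumption 3.1 hold, with part (ii) imposed for both labels. Then
$$\mathsf d(T^{\rm odd},L^{\rm odd})\le\begin{cases}CK^{3/2}/N&\text{if }K\ge8,\\ CN^{-1/2}&\text{if }2\le K\le7,\end{cases}$$
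where $C$ depends only on $M$. The same bound holds for $|\Pr(T^{\rm odd}>\hat\eta^{\rm odd}_{1-\alpha})-\alpha|$, with $C$ also depending on $\alpha$.

## 6. Concluding Remarks and Broader Impact

We have determined how many groups the chi-square approximation of the Wasserstein projection statistic can accommodate. Some limitations should be kept in mind.

First, we do not determine the optimal order in (2) for $3\le K\le13$, and we do not claim that 14 is the smallest possible threshold. For few groups and smooth distributions, Edgeworth methods such as those of [4] can improve on our worst-case rate.

Second, the constants are large and have not been optimized. The theorems give the order of the error and are not a numerical certificate for a particular audit.

Third, we assume i.i.d. sampling and that no group is much rarer than $1/K$. Very small minorities need separate treatment, and a failure to reject is not evidence that they are treated fairly.

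## Appendix A. Proofs

### A.1. Proofs of Section 3

*Proof of Lemma 3.2.* In case (b), let $|r|\le1/(2M_0)$. The function $\delta\mapsto\|\delta\|^2+2r(h(x+\delta)-h(x))$ has Hessian at least $I$. Its gradient at $\delta_0=-r\nabla h(x)$ is $O(r^2)$, so its value there exceeds its minimum by $O(r^4)$. That value is
$$-r^2\|\nabla h\|^2+r^3\nabla h^\top\nabla^2h\,\nabla h+O(r^4).$$

In case (a), the least norm of a vector $\delta$ with $\beta^\top\delta=\|\beta\|_*s$ is $|s|$. The claim follows by applying (b) to $s\mapsto1/(1+e^{-\beta^\top x-\|\beta\|_*s})$. ∎

### A.2. Proofs of Section 4

We omit the superscript "opp".

*Proof of Proposition 4.1.* Take $r\in\mathcal R$ with $|r|_\infty\le\kappa^2/4$, and a fair $\mathbb Q$ with common conditional mean $s\in[0,1]$. The function $\phi(x,a,y)=2r_a(h(x)-s)y$ satisfies $\mathbb E_{\mathbb Q}\phi=0$ and $|\phi|\le\kappa^2/2$. The squared cost of moving sample $i$ to $(x,a,y)$ is at least
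$$\phi(\hat x_i,\hat a_i,\hat y_i)+\hat y_i\,\psi_{\hat x_i}(r_{\hat a_i})-\phi(x,a,y).$$
If $(a,y)=(\hat a_i,\hat y_i)$, this follows from the definition of $\psi$. Otherwise it holds because the squared cost is at least $\kappa^2$ and $\psi\le0$. Integrating against any coupling gives $N\mathbb W(\hat{\mathbb P}^N,\mathbb Q)^2\ge\mathcal D(r)$.

For the upper bound, give each sample unit mass. Let $\upsilon(e)$ be the infimal total squared cost of a plan that preserves attributes and labels and produces group means $(s+e_a)_a$ for some $s\in\mathbb R$. Then $T\le\upsilon(0)$. Mixing plans shows that $\upsilon$ is convex. It is finite near zero because $h$ is nonconstant.

Hence $\upsilon$ has a subgradient at zero, which we write as $-(2N_ar_a)_a$. Adding the same constant to all $e_a$ does not change $\upsilon$, so $r\in\mathcal R$. Moving the samples to arbitrary points $x_i'$ gives
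$$\upsilon(0)\le\sum_a\sum_{i\in\mathcal I_a}\big[\|x_i'-\hat x_i\|^2+2r_ah(x_i')\big].$$
The infimum of the right side is $\mathcal D(r)$. ∎

**Conventions.** Positive constants $C,c$ depend only on $M$, and on $\alpha$ or a moment order where these occur. Put
$$n=N/K,\quad n_a=Np_a,\quad\Delta=\sqrt K/n=K^{3/2}/N,\quad\epsilon=10^{-3},\quad\omega(\tau)=(1+|\tau|)^{-13/2}.$$
The upper bounds are trivial if $n$ is bounded or $\Delta>1$. We may therefore assume, for a large constant $n_0$, that
$$n\ge n_0,\qquad K\le n^3.\tag{3}$$

Let $\mu$ be the common conditional mean of $h$, and let $\tilde v_a=\mathbb E[\tilde g(X)\mid A=a,Y=1]$. Set $b_a=\sqrt{p_a}\,(\sum_jp_j/v_j)^{-1/2}$. For $\xi\in\mathbb R^K$ define
$$m=\sum_a\frac{b_a\xi_a}{v_a},\qquad m_a=b_am,\qquad u_a=\frac{\xi_a-m_a}{v_a},$$
$$Q=\sum_av_au_a^2=\min_s\sum_a\frac{(\xi_a-s\sqrt{p_a})^2}{v_a}.$$
Since $\sum_ab_au_a=0$, the derivative of $Q$ in a direction $\xi'$ is $2\sum_au_a\xi_a'$.

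We can write $L=Z^\top\mathbf AZ$ with
$$\mathbf A=\mathbf D(I-oo^\top)\mathbf D,\qquad\mathbf D=\operatorname{diag}(\sigma_a/\sqrt{v_a}),\tag{4}$$
where $o$ is the unit vector proportional to $(\sqrt{p_a/v_a})_a$. By interlacing, $\mathbf A$ has one zero eigenvalue and $K-1$ eigenvalues in $[c,C]$.

Encode one observation as a vector $\mathbf y^\circ\in(\mathbb R^6)^K$. Its $a$th component consists of
$$(\xi_a,\gamma_a,\tilde\gamma_a,\nu_a,\varsigma_a)=n_a^{-1/2}\,\mathbf 1\{A=a,Y=1\}\,\big(h-\mu,\ g,\ \tilde g,\ 1,\ (h-\mu)^2\big),$$
together with the number $m_a$ computed from $\xi$. We work in the subspace on which the sixth coordinates are determined in this way, and regard $\xi_a,u_a,Q$, and so on, as functions on it.

Let $\mathbf y=\mathbf y^\circ-\mathbb E\mathbf y^\circ$. Under the null hypothesis, centering does not affect $\xi$. Since $|m(\mathbf y)|\le CN^{-1/2}$ and $\sum_ab_a^2\le C$,
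$$|\mathbf y|_1\le Cn^{-1/2},\qquad\operatorname{Cov}(\mathbf y)\preceq(C/N)I.\tag{5}$$

We use the following terms.

- An *original summand* is a copy of $\mathbf y$. A *Gaussian summand* is a centered Gaussian vector with the same covariance.
- A *hybrid sum* is a sum of at most $N$ independent summands of either kind.
- A *block* is a hybrid sum of at least $c_0N$ summands, all of one kind. Only finitely many absolute constants $c_0>0$ will be needed.
- A polynomial is *additive* if it equals $K^{-1/2}\sum_aP_a(z_a)$, where each $P_a$ has degree at most three and coefficients bounded by $C$.

Let $\zeta$ be the sum of the $N$ original summands given by the data, and $\zeta^*$ a sum of $N$ Gaussian summands. Then $Q(\zeta^*)\sim L$ and $\mathbb EQ(\zeta)=\mathbb EL$.

If $U$ is a sum of at most $\delta N$ original summands and $\delta\ge1/n$, then Bernstein's inequality, (3) and (5) give
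$$\Pr(|U|_\infty>\sqrt\delta\,n^\epsilon)\le CKe^{-cn^\epsilon}\le Cn^{-20}.\tag{6}$$
Finally, put
$$\mathcal E=\{|\zeta|_\infty\le n^\epsilon\},\qquad\rho_a=(1+|\zeta_a|^2)^{1/2},\qquad\Lambda=\frac1K\sum_a\rho_a^4\ge1,$$
$$\pi_a(t)=\tilde v_at^3-\gamma_at^2-2m_a\nu_at.$$

Three preparatory lemmas precede the proof of Theorem 4.2.

**Lemma A.1 (Cubic expansion).** On $\mathcal E$, with all coordinates evaluated at $\zeta$,
$$\Big|T-Q-\sum_an_a^{-1/2}\pi_a(u_a)\Big|\le CK\Lambda/n.$$

*Proof.* We have $N_a/n_a=1+\nu_a/\sqrt{n_a}\in[1/2,2]$. Substitute $r_a=t_a/\sqrt{n_a}$ in Proposition 4.1. The constraint becomes $\sum_ab_a(N_a/n_a)t_a=0$. Under it, $\mathcal D(r)=\sum_a\Phi_a(t_a)$ for the concave functions
$$\Phi_a(t)=2\xi_at+\sum_{i\in\mathcal I_a}\psi_{\hat x_i}(t/\sqrt{n_a})-2m_a(N_a/n_a)t.$$
For $|t-u_a|\le1$, Assumption 3.1 gives
$$\Phi_a(t)=v_au_a^2+\frac{\pi_a(u_a)}{\sqrt{n_a}}-v_a(t-u_a)^2+O\Big(\frac{\rho_a^2|t-u_a|}{\sqrt n}+\frac{\rho_a^4}n\Big).$$
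Thus $\Phi_a(u_a\pm1)<\Phi_a(u_a)$. By concavity, the global maximum of $\Phi_a$ lies in this interval. Maximizing each $\Phi_a$ separately proves the upper bound.

For the lower bound, take $t_a=u_an_a/N_a$. This point satisfies the constraint, and $|t_a-u_a|\le C\rho_a^2/\sqrt n$. It is admissible because $|r|_\infty\le Cn^{\epsilon-1/2}\le\kappa^2/4$. ∎

Define the additive polynomials
$$S=\frac{Q-\mathbb EL}{\sqrt K},\qquad\Gamma=\frac1{\sqrt K}\sum_a\sqrt{\frac n{n_a}}\,\pi_a(u_a)+\ell .$$
Here $\ell$ is any deterministic additive linear form. It is zero except in the proof of Theorem 4.3. Note that $S$ is even and $\Gamma$ is odd. Put
$$G=n^{-1/2}(\Gamma-\mathbb E\Gamma(\zeta)),\qquad H=S+G.$$
For $\ell=0$, Lemmas A.1 and B.1 give
$$\big|(T-\mathbb EL)/\sqrt K-H(\zeta)\big|\le C\Delta\Lambda\quad\text{on }\mathcal E.\tag{7}$$

**Lemma A.2 (Decay of characteristic functions).** Let $K\ge14$ and let $B$ be a block.

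- (a) For all $z$ and $|\tau|\le n^{1/6}$, we have $|\mathbb Ee^{i\tau S(z+B)}|\le C\omega(\tau)$. For Gaussian blocks this holds for all $\tau$.
- (b) If $B$ is original, $|z|_\infty\le n^\epsilon$ and $|\tau|\le n$, then $|\mathbb Ee^{i\tau H(z+B)}|\le C(\omega(\tau)+n^{-1.01})$.

*Proof.* For a Gaussian block, diagonalizing (4) bounds the modulus by $(1+c\tau^2/K)^{-(K-1)/4}$, whatever the shift. By Bernoulli's inequality this is at most $C\omega(\tau)$.

Now let $B$ be original. We may assume $|\tau|\ge1$. Write $f=\mathbb Ee^{i\tau H(z+B)}$. If a linear form $\mathcal L$ satisfies $|\mathcal L(\mathbf y)|\le1$, then symmetrization and the inequality $\cos x\le1-cx^2$ on $[-2,2]$ give, for every original block $B'$,
$$|\mathbb Ee^{i\mathcal L(B')}|\le\exp(-cN\operatorname{Var}\mathcal L(\mathbf y)).\tag{8}$$

*Step 1: $|\tau|\le n^{0.84}$.* Split $B=U+W$, where $U$ has
$$\delta N=\big\lfloor\tfrac12c_0N\min\{1,n^{1-6\epsilon}\tau^{-2}\}\big\rfloor$$
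summands. Then $|\tau|\sqrt\delta\le n^{1/2-3\epsilon}$ and $\delta n\ge cn^{0.314}$. Let $U'$ be an independent copy of $U$, and put $\bar U=U-U'$. By Cauchy–Schwarz,
$$|f|^2\le\mathbb E_{U,U'}\big|\mathbb E_We^{i\tau[H(z+U+W)-H(z+U'+W)]}\big|.$$
By (6), we may restrict to $|U|_\infty,|U'|_\infty\le\sqrt\delta n^\epsilon$ at a cost of $Cn^{-20}$.

Up to a term not depending on $W$, the phase is $\mathcal L(W)+R(W)$, where
$$\mathcal L(W)=2\tau K^{-1/2}\sum_au_a(\bar U)\xi_a(W)$$
and $R$ is the contribution of $\Gamma$, centered with respect to $W$. We have $|\mathcal L(\mathbf y)|\le Cn^{-2\epsilon}\le1$. Up to its constant term, $n^\epsilon R$ is an additive polynomial of degree at most two, because $|\tau|n^{-1/2}\sqrt\delta\,n^{2\epsilon}\le n^{-\epsilon}$. Lemma B.1 therefore gives $\|R\|_{L^p}\le Cn^{-\epsilon}$.

Expand $e^{iR}$ to order 2999. The remainder has expected modulus at most $Cn^{-3}$. Apply Lemma B.2 and (8) to each term $\mathbb E_W[R^je^{i\mathcal L}]$. The inner expectation is then bounded in modulus by $C\exp(-cN\operatorname{Var}\mathcal L(\mathbf y))+Cn^{-3}$, where
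$$N\operatorname{Var}\mathcal L(\mathbf y)=\frac{4\tau^2}K\sum_a\sigma_a^2u_a(\bar U)^2\ge\frac{c\tau^2}K\min_s\sum_a(\xi_a(\bar U)-sb_a)^2.$$
Lemma B.3 with $k=1$ yields
$$|f|^2\le C\Big(\frac1{|\tau|\sqrt\delta}+\frac1{\sqrt{\delta n}}\Big)^{13}+Cn^{-3}.\tag{9}$$
The bracket is at most $C(|\tau|^{-1}+n^{-0.157})$. Since $0.157\times6.5>1.01$, this proves (b) in the present range.

With $S$ in place of $H$, we have $R=0$, and no restriction on $z$ is needed. If $|\tau|\le n^{1/6}$, then $\delta\ge c$, and (9) proves (a).

*Step 2: $n^{0.84}\le|\tau|\le n$.* Split $B=U+V+W$, where $U$ and $V$ each have $\delta N=\lfloor n^{-3\epsilon}N\rfloor$ summands. Introduce independent copies $U',V'$ and the differences $\bar U,\bar V$. A double difference of the cubic polynomial $H$ is affine in $W$. Two applications of Cauchy–Schwarz therefore give
$$|f|^4\le\mathbb E\,\big|\mathbb E_We^{i\mathcal L(W)}\big|,\qquad\mathcal L(W)=\tau n^{-1/2}D^3\Gamma[\bar U,\bar V,W].$$
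Outside the exceptional events in (6), we have $|\mathcal L(\mathbf y)|\le C|\tau|\delta n^{2\epsilon-1}\le1$, so (8) applies.

To bound the variance from below, let $e_a=\mathbb E[\mathbf y^\circ\mid A=a,Y=1]$. By the null hypothesis, all its $\xi$- and $m$-coordinates vanish. Its coordinates $\gamma_a$ and $\nu_a$ equal $v_a/\sqrt{n_a}$ and $1/\sqrt{n_a}$. The derivative of $\pi_a(u_a)$ in the direction $e_a$ is thus
$$-\frac{v_au_a^2+2m_au_a}{\sqrt{n_a}}=-\frac{\xi_a^2-m_a^2}{v_a\sqrt{n_a}}.$$
It follows that
$$\mathcal L(e_a)=-\frac{2\tau}{\sqrt K\,n_av_a}\big[\xi_a(\bar U)\xi_a(\bar V)-b_a^2\,m(\bar U)m(\bar V)\big].$$
Let $\mathcal S=\{a:\mathbb P(A=a)\le28/K\}$, so that $n_a\le28n$ on $\mathcal S$. A variance is at least the variance of a conditional mean. Hence
$$\begin{aligned}N\operatorname{Var}\mathcal L(\mathbf y)&\ge\min_s\sum_{a\in\mathcal S}n_a(\mathcal L(e_a)-s)^2\\&\ge\frac{c\tau^2}{Kn}\min_{s_1,s_2}\sum_{a\in\mathcal S}\big(\xi_a(\bar U)\xi_a(\bar V)-s_1p_a-s_2p_av_a\big)^2.\end{aligned}$$
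Apply the product form of Lemma B.3 with $k=2$ and $s=c|\tau|\delta/\sqrt n\ge cn^{0.337}$. It gives
$$|f|^4\le C(n^{-0.337}\log n)^{12}\le Cn^{-4.04}.\qquad∎$$

**Lemma A.3 (Low-frequency comparison).** For $K\ge14$ and $|\tau|\le n^{1/6}$,
$$|\mathbb Ee^{i\tau H(\zeta)}-\mathbb Ee^{i\tau S(\zeta^*)}|\le C\Delta\tau^2(1+|\tau|)^4\omega(\tau)+C|\tau|^3n^{-3/2}.$$

*Proof.* Let $F=e^{i\tau S}$. We follow Lindeberg's method and replace original summands by Gaussian ones, one at a time. The Taylor terms of order at most two cancel.

The other terms have the form $\mathbb E[w\,F(\zeta'+s\mathbf y')]$. Here $\zeta'$ is a hybrid sum with at least $N-2$ summands, $\mathbf y'$ is an independent summand, and $s\in[0,1]$. The weight $w$ is a product of factors $D^jP(\zeta'+s\mathbf y')[\mathbf y',\dots,\mathbf y']$ with $P$ additive. Condition on $\mathbf y'$ and apply Lemmas B.2 and A.2(a), followed by Hölder's inequality and Lemma B.1. Such a term is bounded by $C\omega(\tau)$ times the product of

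- $K^{-1/2}n^{-j/2}$ for each factor with $j\ge1$;
- $\sqrt K$ for each undifferentiated odd factor.

*Odd weights.* Let $P$ be odd and additive. Then $\mathbb E[PF]=0$ at a Gaussian sum. Since $D^3S=0$, every term of $D^3(PF)$ other than $F\,D^3P$ has at least two differentiated factors, of total order three. Each replacement thus costs at most $CK^{-1/2}n^{-3/2}(1+|\tau|)^3\omega(\tau)$. At any hybrid sum with at least $N-1$ summands, we obtain
$$|\mathbb E[PF]|\le C\sqrt{K/n}\,(1+|\tau|)^3\omega(\tau).\tag{10}$$

For $|\tau|\le1$, repeat the argument with $P(F-1)$. Every term now has a factor $|\tau|$, because $|F-1|\le|\tau||S|$ and $S$ has bounded moments at these sums. Hence $|\mathbb E[P(F-1)]|\le C|\tau|\sqrt{K/n}$.

Take $P=\Gamma$ and use $|\mathbb E\Gamma(\zeta)|\le C\sqrt{K/n}$. At $\zeta$, the two estimates give
$$|\mathbb E[GF]|=|\mathbb E[G(F-1)]|\le C\Delta|\tau|(1+|\tau|)^2\omega(\tau).$$
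Lemmas B.1, B.2 and A.2(a) also give $|\mathbb E[G^2F]|\le C\omega(\tau)/n$ and $\mathbb E|G|^3\le Cn^{-3/2}$. Expanding $e^{i\tau G}$ to second order shows that $\mathbb Ee^{i\tau H(\zeta)}-\mathbb EF(\zeta)$ obeys the claimed bound.

*The quadratic part.* To compare $\mathbb EF(\zeta)$ with $\mathbb EF(\zeta^*)$, expand to third order. Each term of $D^4F$ has at least two differentiated factors. The remainders therefore sum to at most $C\tau^2(1+|\tau|)^2\omega(\tau)/n$.

The third-order term vanishes for a Gaussian summand. For an original summand, let $\mu_{3,a}$ be the conditional third moment of $h-\mu$, and let $q_a\le1/v_a$ be the coefficient of $\xi_a^2$ in $Q$. Then
$$N\,\mathbb E_{\mathbf y}(DS[\mathbf y])^3=\frac8{K^{3/2}}\sum_a\frac{\mu_{3,a}u_a^3}{\sqrt{n_a}},\qquad N\,\mathbb E_{\mathbf y}\big(DS[\mathbf y]\,D^2S[\mathbf y,\mathbf y]\big)=\frac4K\sum_a\frac{\mu_{3,a}q_au_a}{\sqrt{n_a}}.$$
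Both expressions are $N^{-1/2}$ times an odd additive polynomial. Since $N^{-1/2}\sqrt{K/n}=1/n$, (10) bounds the sum of the third-order terms by $C\tau^2(1+|\tau|)^4\omega(\tau)/n$. Finally, $1/n\le\Delta$. ∎

*Proof of Theorem 4.2.* We first show how to remove a remainder. Suppose that $|R-R'|\le e\Lambda$ on $\mathcal E$, where $e\ge1/n$, and that
$$\mathbb E\big[\Lambda^2\mathbf 1\{|R'-x|\le r\}\big]\le Cr\qquad\text{for all }x\text{ and }r\ge e.\tag{11}$$
Splitting according to $2^j\le\Lambda<2^{j+1}$ gives
$$\mathsf d(R,R')\le\Pr(\mathcal E^c)+C\sum_{j\ge0}4^{-j}2^{j+1}e\le Ce.\tag{12}$$

*The case $K\ge14$.* We use two inequalities of Esseen [17].

- If one of two laws has density at most $C$, their Kolmogorov distance is at most $C\int_{-n}^n|\varphi_1-\varphi_2|\,d\tau/|\tau|+C/n$, where $\varphi_1,\varphi_2$ are their characteristic functions.
- A finite measure with Fourier transform $\varphi$ gives an interval of radius $r$ mass at most $Cr\int_{|\tau|\le1/r}|\varphi|\,d\tau$.

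By Lemma A.2(a), $S(\zeta^*)$ has density at most $C$. In the first inequality, Lemma A.3 bounds the contribution of $|\tau|\le n^{1/6}$ by $C\Delta+C/n$. Lemma A.2 bounds the rest of the integral by $C(n^{-13/12}+n^{-1.01}\log n)$. Therefore
$$\mathsf d(H(\zeta),S(\zeta^*))\le C\Delta.$$
Next, Lemmas B.2 and A.2(b), together with (6), give
$$|\mathbb E[\Lambda^2e^{i\tau H(\zeta)}]|\le C(\omega(\tau)+n^{-1.01}),\qquad|\tau|\le n.$$
The second inequality now yields (11) for $R'=H(\zeta)$ and all $r\ge1/n$. Combining (7) and (12) proves the claim.

*The case $K\le13$.* Every monomial of $\pi_a(u_a)$ contains $u_a$, and $|u_a|\le C\sqrt Q$. Lemma A.1 thus gives $|T-Q|\le C\sqrt{Q\Lambda/n}+C\Lambda/n$. Consequently
$$|\sqrt T-\sqrt{Q(\zeta)}|\le C\Lambda/\sqrt n\quad\text{on }\mathcal E.\tag{13}$$

In bounded dimension, a sum of at least $cN$ i.i.d. vectors with bounded standardized third moments differs from its Gaussian analogue by at most $C/\sqrt N$ on every convex set. Also, the $r$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $Cr$. See [18] for both facts.

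After rescaling the coordinates, $\sqrt Q$ is the distance from $\xi$ to a line, so its sublevel sets are convex. Hence $\mathsf d(Q(\zeta),L)\le C/\sqrt N$, and every original block satisfies
$$\sup_{z,x}\Pr\big(|\sqrt{Q(z+B)}-x|\le r\big)\le Cr,\qquad r\ge n^{-1/2}.$$
Lemma B.2 turns this into (11) for $R'=\sqrt{Q(\zeta)}$. Now apply (12) and (13). ∎

*Proof of Theorem 4.3.* Regard the quantile $\eta$ of (1) as a function of the variances, the $v_a$, and the ratios of the group probabilities to their true values. Let $e$ be the estimation error in these $3K$ parameters. The three estimates for group $a$ are
$$\frac{N_a}{n_a}=1+\frac{\nu_a}{\sqrt{n_a}},\qquad\hat v_a=\frac{n_a}{N_a}\Big(v_a+\frac{\gamma_a}{\sqrt{n_a}}\Big),\qquad\hat\sigma_a^2=\frac{n_a}{N_a}\Big(\sigma_a^2+\frac{\varsigma_a}{\sqrt{n_a}}\Big)-\frac{n_a\xi_a^2}{N_a^2}.$$
On $\mathcal E$, each error is therefore $n^{-1/2}$ times a linear function of $\zeta_a$ with bounded coefficients, plus $O(\rho_a^2/n)$.

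Suppose that $K\le13$. The nonzero eigenvalues of (4) change by factors $1+O(|e|)$, and hence so does $\eta$. Thus (13) holds with $\sqrt T-\sqrt{\hat\eta}+\sqrt\eta$ in place of $\sqrt T$, and the preceding proof applies.

Now let $K\ge14$. Differentiate in any direction $e$, within a small maximum-norm neighborhood of the true parameters. In (4) we have $|o'|\le C|e|_\infty$ and $|o''|\le C|e|_\infty^2$. In the Frobenius and trace norms, it follows that
$$|\operatorname{tr}\mathbf A'|\le C|e|_1,\qquad\|\mathbf A'\|_F\le C|e|,\qquad\|\mathbf A''\|_{\rm tr}\le C|e|^2.$$
Let $\varphi$ be the characteristic function of $(L-\operatorname{tr}\mathbf A)/\sqrt K$. Put $\mathbf R=(I-2i\tau\mathbf A/\sqrt K)^{-1}$, which has operator norm at most one. Then
$$(\log\varphi)'=-\frac{2\tau^2}K\operatorname{tr}(\mathbf{ARA}'),\qquad(\log\varphi)''=-\frac{2\tau^2}K\operatorname{tr}(\mathbf{RA}'\mathbf{RA}'+\mathbf{ARA}'').$$
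Since $|\varphi|\le C\omega$, we obtain
$$|\varphi'|\le C\tau^2\omega\,|e|/\sqrt K,\qquad|\varphi''|\le C\tau^2(1+\tau^2)\omega\,|e|^2/K.$$
By Fourier inversion, any derivative of the distribution function of total order at most two, of which $j$ are in the direction $e$, is bounded by $C(|e|/\sqrt K)^j$.

The density at the standardized quantile $x_\alpha$ is at least $c$. To see this, take any sequence of admissible parameters. Along a subsequence, either $K$ is constant and the eigenvalues converge, or $K\to\infty$ and the variance converges. The limit law is respectively a centered weighted chi-square law or a nondegenerate normal law. Its density is positive at its $(1-\alpha)$-quantile. The quantiles converge, and the densities converge uniformly because $|\varphi|\le C\omega$. So the density at $x_\alpha$ cannot tend to zero.

Implicit differentiation now gives $|x_\alpha'|\le C|e|/\sqrt K$ and $|x_\alpha''|\le C|e|^2/K$. As $\eta=\operatorname{tr}\mathbf A+\sqrt Kx_\alpha$, the estimation error satisfies
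$$\hat\eta-\eta=\langle\nabla\eta,e\rangle+O(|e|^2),\qquad|\nabla\eta|_\infty\le C.$$
Hence $(\eta-\hat\eta)/\sqrt K=n^{-1/2}\ell(\zeta)+O(\Delta\Lambda)$ on $\mathcal E$, for a deterministic additive linear form $\ell$. With this $\ell$, inequality (7) holds for $T-\hat\eta+\eta$. The proof of Theorem 4.2 used no other property of $T$. Evaluating its conclusion at $\eta$ completes the proof. ∎

*Proof of Theorem 4.4.* Here we do not assume (3) unless stated. Let $e_a$ be the average of $\operatorname{sign}(\hat x_i)$ over $\mathcal I_a$, with $e_a=0$ for an empty group. Note that $h=(1+\tanh)/2$.

Translate the samples in $\mathcal I_a$ by $\operatorname{artanh}s_a$. By the addition formula, their mean of $\tanh$ becomes
$$\frac{s_a(1-t_0^2)+e_at_0(1-s_a^2)}{1-t_0^2s_a^2}.$$
For a target $f\in[-1,1]$, this equals $t_0f$ exactly when
$$s_a=-\lambda(e_a-f)+\lambda s_a^2(e_a-t_0^2f).\tag{14}$$
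The right side maps the interval $|s_a|\le2\lambda|e_a-f|$ into itself. So (14) has a solution there, and $|s_a|\le2/5$. These translations make the classifier fair, whence
$$T\le\sum_aN_a\operatorname{artanh}^2s_a\le C\sum_aN_a(e_a-f)^2.\tag{15}$$
The sample space is finite and $L$ has a continuous law. We may therefore disregard finitely many pairs $(K,N)$.

*Case 1: $K\le N$ and $\Delta$ is large.* Take $f=0$. Then (14) gives
$$\operatorname{artanh}^2s_a=\tfrac14\operatorname{arsinh}^2(2\lambda e_a)\le\lambda^2e_a^2-c_1e_a^4$$
for some $c_1\in(0,\lambda^2]$. Given the counts, the resulting upper bound for $T$ is a sum of independent terms. It has variance at most $CK$ and mean at most
$$\lambda^2K-c_1\sum_a\frac1{N_a+1}\le\lambda^2K-\frac{c_1}2\Delta\sqrt K.$$
Apply Chebyshev's inequality to this bound and to $L$ at the point $\lambda^2K-c_1\Delta\sqrt K/4$. It gives $\mathsf d(T,L)\ge1-C/\Delta^2$. This settles the range $\Delta\ge C_1$, for a large constant $C_1$, and the last assertion of the theorem.

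*Case 2: $K\ge14$ and $\Delta\le C_1$.* Apart from finitely many pairs, (3) holds. Let $N_+=\sum_aN_a$, take $f=\sum_aN_ae_a/N_+$, and put $d_a=e_a-f$. Iterating (14) once and using $\operatorname{artanh}^2s=s^2+\frac23s^4+O(s^6)$ gives
$$\operatorname{artanh}^2s_a=\lambda^2d_a^2-\tfrac43\lambda^4d_a^4-2\lambda^4(1-t_0^2)d_a^3f+O(e_a^6+f^6).$$

Condition on counts that all lie in $[n/4,n]$. The complementary event has probability at most $CKe^{-cn}$ and is negligible, since $T\le CN$. We have $\mathbb Ed_a^2=1/N_a-1/N_+$, so
$$\sum_aN_a\mathbb Ed_a^2=K-1,\qquad\mathbb Ed_a^4\ge c/n^2.$$
The variables $d_a$ and $f$ are uncorrelated linear forms in independent signs. Thus $\mathbb E[d_a^3f]$ equals their joint fourth cumulant, which is $O(n^{-3})$. The sixth moments are also $O(n^{-3})$. Therefore $\mathbb ET\le\mathbb EL-cK/n$.

Write $\bar T=(T-\mathbb EL)/\sqrt K=H(\zeta)+R$. Since $\mathbb EH(\zeta)=0$, we have $\mathbb ER\le-c\Delta$. By (6), (7), Lemma B.1 and $T\le CN$, we also have $\|R\|_{L^2}\le C\Delta$ and $\|H(\zeta)\|_{L^2}\le C$. Taylor's formula and Lemma A.3 give, for $0\le\tau\le1$,
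$$\mathbb E\sin(\tau\bar T)-\mathbb E\sin(\tau S(\zeta^*))=\tau\,\mathbb ER+O(\tau^2\Delta).$$
This is at most $-c\tau\Delta$ on a fixed interval $(0,\tau_0)$. Integrate against a fixed nonzero, nonnegative smooth function supported in that interval. We obtain a fixed Schwartz function $\phi$ with
$$c\Delta\le|\mathbb E\phi(\bar T)-\mathbb E\phi(S(\zeta^*))|\le\mathsf d(T,L)\int|\phi'|.$$

*Case 3: $K=2$.* Put $\Sigma_a=N_ae_a$. Then
$$2N_1N_2(e_1-e_2)=(N_1+N_2)(\Sigma_1-\Sigma_2)-(N_1-N_2)(\Sigma_1+\Sigma_2).$$
The event $\Sigma_1=\Sigma_2$ has probability $\binom{2N}N4^{-N}\ge c/\sqrt N$. Code the two groups by signs. On this event, condition on the labels and on the products of the group sign and the feature sign. Then
$$N_1-N_2=R_++R_-,\qquad\Sigma_1+\Sigma_2=R_+-R_-,$$
where $R_\pm$ are independent sums of $(N_1+N_2)/2$ fair signs.

Fixed deviations of $N_a/N$ from $1/4$ remain exponentially unlikely given $\Sigma_1=\Sigma_2$. By the central limit theorem, the conditional law of $N(e_1-e_2)$ therefore converges to that of $4Z_1Z_2$. Using (15) with $f=e_2$, we find for small fixed $r>0$ that
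$$\liminf_{N\to\infty}\sqrt N\,\Pr(T\le Cr^2/N)\ge c\Pr(4|Z_1Z_2|<r)\ge cr\log(1/r).$$
In contrast, $\sqrt N\Pr(L\le Cr^2/N)\le C'r$. A sufficiently small $r$ proves the claim. ∎

### A.3. Proofs of Section 5

*Proof of Theorem 5.1.* Index all quantities by the $2K$ cells $(a,y)$, and define $\mu$, $b$ and $m$ separately for each label. Proposition 4.1 holds with the sum of the two dual objectives and one constraint per label. Its lower bound uses $\phi=2r_{ay}(h(x)-s_y)$, and its upper bound treats the labels separately.

Lemma A.1 then holds with $Q=Q_0+Q_1$. The covariance of $\xi$ is still diagonal, so $Q(\zeta^*)\sim L^{\rm odd}$. The matrix (4) is replaced by a direct sum of two such matrices.

The condition $K\ge14$ entered the upper bounds in only two places. The Gaussian estimate in Lemma A.2 needs rank at least 13, and the rank is now $2(K-1)\ge14$. The applications of Lemma B.3 need 13 and 12 non-pivot coordinates, respectively.

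In the proof of that lemma, now take each $J$ to be the 16 cells of eight groups in $\mathcal S$. In Step 1 of Lemma A.2, the subspace has dimension two, with one vector $(b_{ay})_a$ per label. This leaves 14 coordinates. In Step 2, it is spanned by one vector $(p_{ay})_a$ per label and the single vector $(p_{ay}v_{ay})_{a,y}$. This leaves at least 13 coordinates.

The proofs of Theorems 4.2 and 4.3 therefore apply for $K\ge8$. Their bounded-dimension parts apply for $K\le7$. ∎

## Appendix B. Auxiliary Results

We keep the conventions of Appendix A.2. These lemmas do not rely on Lemmas A.1–A.3.

**Lemma B.1 (Moments of additive polynomials).** Let $P$ be additive, $\zeta'$ a hybrid sum and $\mathbf y'$ an independent summand. For $p\ge2$, $s\in[0,1]$ and $j=1,2,3$,
$$\|D^jP(\zeta'+s\mathbf y')[\mathbf y',\dots,\mathbf y']\|_{L^p}\le CK^{-1/2}n^{-j/2},\qquad\|P(\zeta')-\mathbb EP(\zeta')\|_{L^p}\le C.$$
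If $P$ is odd, then $|\mathbb EP(\zeta')|\le C\sqrt{K/n}$.

*Proof.* By (5) and Rosenthal's inequality, every coordinate of $\zeta'$ has bounded moments of each order. The derivative is at most
$$CK^{-1/2}\sum_a(1+|\zeta'_a|+|\mathbf y'_a|)^2|\mathbf y'_a|^j.$$
For an original summand, condition on $\mathbf y'$ and use Minkowski's inequality and (5).

For a Gaussian summand and $j\ge2$, the same expression has norm at most $CK^{1/2}N^{-j/2}\le CK^{-1/2}n^{-j/2}$. For $j=1$ and $s=0$, the derivative is conditionally Gaussian with variance at most $C|\nabla P(\zeta')|^2/N$, and $|\nabla P(\zeta')|$ has bounded moments. Integrating the estimate for $j=2$ covers all $s$.

Removing one summand thus changes $P(\zeta')$ by at most $CN^{-1/2}$ in $L^p$. The Doob martingale differences obey the same bound, and Burkholder's inequality gives the second assertion.

Finally, third moments add over independent centered summands. By (5), each cubic monomial in $\zeta'$ has mean $O(n^{-1/2})$. Linear monomials have mean zero. ∎

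Call $w$ a *weight of degree $k$* if it has one of the following forms, for a polynomial $P$:

- $w(\zeta')=P(\zeta')$ with $\deg P\le k$;
- $w(\zeta')=(P(\zeta')-\mathbb EP(\zeta'))^j$ with $j\deg P\le k$.

In the second form, the centering is recomputed for each sum at which $w$ is evaluated.

**Lemma B.2 (Removing polynomial weights).** Let $w$ be a weight of fixed degree $k$, let $F$ be bounded and measurable, and let $\zeta'$ be a hybrid sum with at least $cN$ summands. Choose disjoint blocks $B_0,\dots,B_k$ among these summands. Put $\phi_j(z)=|\mathbb EF(z+B_j)|$ and $\zeta'_x=\zeta'-\sum_jx_jB_j$. Then
$$|\mathbb E[w(\zeta')F(\zeta')]|\le\max_j\|\phi_j(\zeta'-B_j)\|_{L^2}\sum_{x\in\{0,1\}^{k+1}\setminus\{0\}}\|w(\zeta'_x)\|_{L^2}.$$

*Proof.* The blocks exist because at least half of the summands are of one kind. The function $x\mapsto w(\zeta'_x)$ is a polynomial of degree at most $k$, so its alternating sum over $\{0,1\}^{k+1}$ vanishes. Hence $w(\zeta')$ is a signed sum of the terms with $x\ne0$.

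For each such term, choose $j$ with $x_j=1$. The term does not involve $B_j$. Integrate over $B_j$ first, and then apply Cauchy–Schwarz. ∎

**Lemma B.3 (Distance from a subspace).** Let $K\ge14$ and $\mathcal S=\{a:\mathbb P(A=a)\le28/K\}$. Let $U,U',V,V'$ be independent sums of $\delta N$ original summands each, where $1/n\le\delta\le1$. For $a\in\mathcal S$, put
$$\Theta_a=\xi_a(U-U')/\sqrt\delta,\qquad\Theta_a'=\xi_a(V-V')/\sqrt\delta.$$
Let $k\in\{1,2\}$, and let $\mathcal V\subset\mathbb R^{\mathcal S}$ be a deterministic subspace of dimension at most $k$. Then, for $s>0$,
$$\mathbb E\exp\big(-s^2\operatorname{dist}(\Theta,\mathcal V)^2/K\big)\le C\big(s^{-1}+(\delta n)^{-1/2}\big)^{14-k}.$$
The same holds for the product vector $(\Theta_a\Theta_a')_a$, with $s^{-1}\log(2+s)$ in place of $s^{-1}$.

*Proof.* Fewer than $K/28$ groups lie outside $\mathcal S$. So $\mathcal S$ contains at least $\max\{1,cK\}$ disjoint sets $J$ of size 14. Let $\mathcal V_J$ be the coordinate projection of $\mathcal V$ on $\mathbb R^J$, enlarged if necessary to dimension $k$. The squared distance is at least $\sum_J\operatorname{dist}(\Theta_J,\mathcal V_J)^2$. By Jensen's inequality, it suffices to bound
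$$\mathbb E\exp\big(-cs^2\operatorname{dist}(\Theta_J,\mathcal V_J)^2\big)$$
for each $J$.

In a basis matrix of $\mathcal V_J$, choose $k$ *pivot* rows with the largest absolute determinant. By Cramer's rule, every other row is a combination of these with coefficients $c_{aj}\in[-1,1]$. Hence
$$\operatorname{dist}(\Theta_J,\mathcal V_J)^2\ge c\sum_{a\text{ non-pivot}}\Big(\Theta_a-\sum_{j\text{ pivot}}c_{aj}\Theta_j\Big)^2.$$

Condition on all attributes and labels, and put $\varepsilon_0=(\delta n)^{-1/2}$. Except with probability $Ce^{-c\delta n}\le C\varepsilon_0^{14-k}$, each group in $J$ has at least $\delta n_a/2$ positive samples in both $U$ and $V$. The variables $\Theta_a,\Theta'_a$ are conditionally independent. By the Berry–Esseen theorem, each gives any interval of radius $r$ probability at most $C(r+\varepsilon_0)$. Integrating over level sets yields
$$\sup_x\mathbb Ee^{-cs^2(\Theta_a-x)^2}\le C(s^{-1}+\varepsilon_0).$$
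Conditioning also on $\Theta_a'$ yields
$$\sup_x\mathbb Ee^{-cs^2(\Theta_a\Theta_a'-x)^2}\le C\,\mathbb E\min\Big\{1,\frac1{s|\Theta_a'|}\Big\}+C\varepsilon_0\le C\Big(\frac{\log(2+s)}s+\varepsilon_0\Big).$$
Now condition on the pivot coordinates and multiply the bounds for the other $14-k$ coordinates. ∎
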